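# Attracting the Whole Safe Set with Penalty-Based Feedback and a Compatible CLF Can Require Uncomputably Large Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives lower bounds on the gain and the actuation needed by the penalty-based safe controller of Mestres and Cortés. We consider the plant $\dot x=x+u$ in $\mathbb R^n$ and safe sets that are diffeomorphic to a closed ball and lie in the unit ball. Every such set can be safely stabilized with inputs of norm at most one. The penalty-based controller also attracts the whole set, once a compatible control Lyapunov function (CLF) and a penalty parameter are suitably chosen, and we ask what the best choice costs. For $n=2$, inputs of norm $\sqrt2$ suffice. For $n\ge3$, the necessary input is unbounded over barrier functions of degree six. For $n\ge6$, it is not bounded by any computable function of the size of a polynomial barrier function. Neither is the inverse of the penalty parameter, for a normalized CLF, even if the barrier function of the set is redesigned.

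## I. Introduction

A controller that is guaranteed to work for small values of a parameter leaves its user with the question of how small they must be. Mestres and Cortés [1] impose the inequality of a control barrier function (CBF) as a hard constraint and move that of a CLF into the cost, with weight $1/\epsilon$. Under a local condition at the origin, their analysis places in the region of attraction the safe part of any sublevel set of the CLF on which the two inequalities are compatible, provided that $\epsilon$ is below a threshold. They caution that a small $\epsilon$ produces large inputs.

One may hope to avoid large inputs with a sharper threshold or a better CLF. We show that this is possible in the plane and impossible in higher dimensions, already for the plant used in the simulations of [1].

#### Literature Review

Undesired equilibria of optimization-based safe controllers are studied in [2], [3], [4], and regions of attraction for stable planar linear systems in [5]. Converse theorems [6], [7] and topological obstructions [8] concern whether certificates exist. Here they always exist, and the issue is the cost of using them.

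The closest quantitative results we know concern unbounded minimum-norm controllers near degenerate points of a CBF [9], stability margins of a given safety filter [10], and local gain requirements for degenerate plants [11]. Our plant is linear and fully actuated, and our CBFs are nondegenerate. We know of no earlier lower bound for the design in [1] that holds for every compatible CLF.

We use the safe gradient flow of Allibhoy and Cortés [12]. The strategy of deriving uncomputably large geometric quantities from undecidability is due to earlier work, notably Nabutovsky's on hypersurfaces [13]. The passage from groups to contractible complexes through central extensions is Novikov's [14]. These ideas show that a ball can be very hard to contract. That alone does not force large inputs, since a controller can carry out a complicated contraction slowly. The additional work lies in finding an obstruction that penalty-based feedback must pay for.

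#### Statement of Contributions

We study $\dot x=x+u$ on safe sets diffeomorphic to a closed ball, contained in the open unit ball, and having the origin in their interior. We optimize over all compatible CLFs, class $\mathcal K_\infty$ functions and penalty parameters for which the whole safe set is attracted to the origin.

Our first contribution is the input bound $\sqrt2$ in the plane. The second is an explicit family of barrier functions of degree six, in each dimension $n\ge3$, that needs inputs exponential in the number of bits of the coefficients.

The third and main contribution shows that, for $n\ge6$ and polynomial barrier functions, neither the input nor the gain admits a computable bound. The proof introduces a notion of depth for loops in the safe set, shows that depth bounds the gain from below, and builds algebraic balls whose depth grows with the running time of a Turing machine. We also show that a computable bound does exist for $n=3$.

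The lower bounds describe failure of the closed loop itself: with a compatible CLF and a smaller gain or input, there is an undesired equilibrium.

## II. Preliminaries on Penalty-Based Feedback

Throughout, $\|\cdot\|$ is the Euclidean norm and the plant is
$$\dot x=x+u,\qquad x,u\in\mathbb R^n. \tag{1}$$

**Definition 1** *(Ball barrier):* A smooth $h:\mathbb R^n\to\mathbb R$ is a **ball barrier** if $h(0)>0$, zero is a regular value of $h$, and $\mathcal C=\{h\ge0\}$ is diffeomorphic to a closed ball and contained in $\{\|x\|<1\}$.

Let $\alpha:\mathbb R\to\mathbb R$ be locally Lipschitz and of class $\mathcal K_\infty$. The CBF and CLF inequalities for (1) are
$$\nabla h(x)^T(x+u)\ge-\alpha(h(x)), \tag{2}$$
$$\nabla V(x)^T(x+u)\le-W(x). \tag{3}$$
A ball barrier is a CBF for every $\alpha$, because $u=-x$ satisfies (2) on $\mathcal C$.

**Definition 2** *(Compatible CLF):* Let $V$ have a locally Lipschitz gradient near $\mathcal C$, with $V(0)=0$ and $V>0$ on $\mathcal C\setminus\{0\}$. It is a **compatible CLF** if, for some continuous $W$ that is positive on $\mathcal C\setminus\{0\}$, inequalities (2) and (3) have a common solution $u$ at every $x\in\mathcal C\setminus\{0\}$.

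We impose no properness condition, since $\mathcal C$ is compact and will be forward invariant. The safety QP with stability penalty of [1] is
$$u_\epsilon(x)=\arg\min_u\ \tfrac12\|u\|^2+\tfrac1\epsilon\nabla V(x)^Tu\quad\text{s.t. (2)}. \tag{4}$$

Let $F$ have a locally Lipschitz gradient near $\mathcal C$. A point $x\in\mathcal C$ is a *KKT point* of $F$ if $\nabla F(x)=\lambda\nabla h(x)$ for some $\lambda\ge0$ with $\lambda h(x)=0$. We call $F$ **unimodal** if the origin is its only KKT point. This property depends on $\mathcal C$ and not on the ball barrier describing it. The safe gradient field of $F$ is
$$X_F(x)=\arg\min_v\ \|v+\nabla F(x)\|^2\quad\text{s.t. }\nabla h(x)^Tv\ge-\alpha(h(x)).$$
The next result is essentially in [12].

**Lemma 2.1** *(Safe gradient flow):* The field $X_F$ is locally Lipschitz, keeps $\mathcal C$ forward invariant, and vanishes in $\mathcal C$ exactly at the KKT points of $F$. If $F$ is unimodal, then:

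1. the origin is the unique minimizer of $F$ on $\mathcal C$;
2. the origin is asymptotically stable for $X_F$ and attracts $\mathcal C$;
3. every nonempty set $\{x\in\mathcal C:F(x)\le c\}$ is contractible.

*Proof:* We have $X_F=-\nabla F+\lambda\nabla h$, where
$$\lambda=\max\{0,\nabla h^T\nabla F-\alpha(h)\}/\|\nabla h\|^2.$$
Near a point of $\mathcal C$ where $\nabla h=0$, we have $h>0$ and the constraint is inactive, so $\lambda=0$. Hence $X_F$ is locally Lipschitz. Invariance follows from the constraint, and the zeros are identified by the optimality conditions. On $\mathcal C$,
$$\nabla F^TX_F=-\|X_F\|^2-\lambda\alpha(h)\le-\|X_F\|^2 .$$

Every minimizer of $F$ on $\mathcal C$ is a KKT point. If $F$ is unimodal, $F-F(0)$ is therefore a strict Lyapunov function on $\mathcal C$. By compactness the flow converges to the origin uniformly, so it contracts each sublevel set within itself. ∎

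Given $V$ and $\epsilon$, set
$$F_0=V/\epsilon,\qquad F_1=V/\epsilon-\tfrac12\|x\|^2. \tag{5}$$

**Lemma 2.2** *(Two unimodal functions):* Let $V$ have a locally Lipschitz gradient near $\mathcal C$, with $V(0)=0$ and $\nabla V(0)=0$. Then $V$ is a compatible CLF if and only if $F_0$ is unimodal. Under $u_\epsilon$, the origin attracts $\mathcal C$ if and only if it is the only equilibrium in $\mathcal C$, if and only if $F_1$ is unimodal.

*Proof:* At a KKT point of $V$, every $u$ satisfying (2) gives $\nabla V^T(x+u)\ge-\lambda\alpha(h)=0$. This contradicts (3) if $x\ne0$. Conversely, if $V$ is unimodal, take $u=X_V-x$ and $W=\|X_V\|^2$. Finally, substituting $v=x+u$ in (4) shows that the closed loop is $\dot x=X_{F_1}(x)$, and Lemma 2.1 applies. ∎

## III. Problem Statement

We call $(V,\alpha,\epsilon)$ a **successful tuning** if $V$ is a compatible CLF and the origin attracts $\mathcal C$ under $u_\epsilon$. Such tunings always exist. Moreover, the control task itself needs little actuation.

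**Proposition 3.1** *(Feasibility with small inputs):* For every ball barrier and every $\alpha$, there is a smooth $V$ such that $(V,\alpha,\epsilon)$ is successful for all small $\epsilon$. There is also a smooth feedback, with $\|u\|\le1$ and $\|\partial u/\partial x\|\le2$ on $\mathcal C$, that satisfies (2) and (3) for this $V$ and some positive definite $W$.

*Proof:* Let $\varphi$ be a diffeomorphism from $\mathcal C$ to the closed unit ball with $\varphi(0)=0$. Let $V$ be a smooth extension of $\|\varphi\|^2$. Then $\|\nabla V(x)\|\ge c\|x\|$ on $\mathcal C$ for some $c>0$, and $\nabla V$ is a negative multiple of $\nabla h$ on $\partial\mathcal C$. Hence
$$\|\nabla V(x)-\lambda\nabla h(x)\|\ge c\|x\|\quad\text{if }x\in\mathcal C,\ \lambda\ge0,\ \lambda h(x)=0. \tag{6}$$
Thus $F_0$ and $F_1$ are unimodal for $\epsilon<c$.

Now take $u=-x-\eta\nabla V$ and $W=\eta\|\nabla V\|^2$, so that (3) holds. Near $\partial\mathcal C$, inequality (2) holds for all $\eta>0$. On the rest of $\mathcal C$ it holds for small $\eta$. The bounds on $u$ also hold for small $\eta$. ∎

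We measure the cost of the design (4) by
$$\mathsf{amp}(h)=\inf\ \max_{\mathcal C}\|u_\epsilon\|,\qquad \mathsf{gain}(\mathcal C)=\inf\ \max_{\mathcal C}V/\epsilon,$$
where both infima run over all successful tunings. By Lemma 2.2, the second quantity does not depend on the ball barrier describing $\mathcal C$. If $V$ is normalized by $\max_{\mathcal C}V=1$, every successful tuning has $\epsilon\le1/\mathsf{gain}(\mathcal C)$.

For a polynomial $h$ with integer coefficients, let $|h|$ be the number of bits in its list of coefficients.

**Problem 1:** Determine in which dimensions $\mathsf{amp}(h)$ is uniformly bounded. Where it is not, determine whether $\mathsf{amp}(h)$ and $\mathsf{gain}(\mathcal C)$ admit computable bounds in terms of $|h|$. △

## IV. Bounded Inputs in the Plane and Unbounded Inputs Beyond It

In the plane, a smoothed shortest-path distance is an inexpensive CLF, however narrow or winding the safe set is.

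**Theorem 4.1** *(Planar safe sets):* If $n=2$, every ball barrier satisfies $\mathsf{amp}(h)\le\sqrt2$.

*Proof:* For small $\delta>0$, the closed $\delta$-neighborhood $\mathcal C_\delta$ of $\mathcal C$ is a smooth disc. Its boundary curvature is bounded by a constant $\kappa$ independent of $\delta$. In such a disc, shortest paths are unique [15], and they are continuously differentiable with $\kappa$-Lipschitz unit tangent [16].

Let $d(x)$ be the length of the shortest path in $\mathcal C_\delta$ from $0$ to $x\neq0$, and let $\tau(x)$ be its final unit tangent. Uniqueness and the Arzelà–Ascoli theorem show that $\tau$ is continuous. In the interior of $\mathcal C_\delta$, the function $d$ is locally 1-Lipschitz, so $\nabla d=\tau$ wherever it is differentiable. Hence $d$ is continuously differentiable there, except at the origin.

Let $x\in\partial\mathcal C$ have outward unit normal $\nu$. Going back a length $\sqrt\delta$ along the shortest path, we reach a point whose signed distance to $\partial\mathcal C$ is $-\sqrt\delta\,\tau(x)^T\nu+O(\delta)$. This distance is at most $\delta$, so $\tau(x)^T\nu\ge-O(\sqrt\delta)$, uniformly in $x$. Since $\max_{\mathcal C}\|x\|<1$, we can fix $\delta$ so that
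$$\min_{\lambda\ge0}\|\tau(x)+\lambda\nu\|>\|x\|\quad\text{on }\partial\mathcal C.$$

Choose $a\in(0,1)$ with $\{\|x\|\le2a\}\subset\mathcal C$, and let $V_0(x)=\int_0^{d(x)}\min\{s/a,1\}\,ds$. Then $\nabla V_0=x/a$ for $\|x\|\le a$, and $\nabla V_0=\tau$ elsewhere. Thus $V_0$ satisfies (6) with some $c>1$. So does any smooth $V$ that equals $V_0$ on $\{\|x\|\le a/2\}$ and is sufficiently $C^1$-close to it. For such $V$, the value $\epsilon=1$ is successful.

The input $u_1$ is the projection of $-\nabla V$ onto the set defined by (2), which contains $-x$. If the constraint is active, the component of $u_1$ orthogonal to $\nabla h$ is that of $-\nabla V$. Its component along $\nabla h$ lies between those of $-\nabla V$ and $-x$. In all cases $\|u_1\|^2\le\|\nabla V\|^2+\|x\|^2$, which is below $2$ for a close enough approximation. ∎

The next result converts lower bounds on $V/\epsilon$ into lower bounds on the input.

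**Lemma 4.2** *(Inputs bound the CLF):* Suppose a Lipschitz path of length $\ell$ joins $0$ to $z$ in $\mathcal C$, and $h$ is nonincreasing along it. Then $V(z)/\epsilon\le\ell\max_{\mathcal C}\|u_\epsilon\|$.

*Proof:* By (4), $\nabla V/\epsilon=-u_\epsilon+\lambda\nabla h$ with $\lambda\ge0$. Integrate along the path. The second term contributes a nonpositive amount. ∎

Our example is a ball with a deep, needle-shaped dent that passes close to the origin. For $n\ge3$ and $0<r\le1/20$, let $y=(x_2-2r,x_3,\dots,x_n)$ and $s=\|y\|$. Define
$$h_r(x)=(r^2+s^2)^2\Big[\tfrac1{16}-s^2-\big(x_1-\psi(s)\big)^2\Big],\qquad \psi(s)=\frac{r^2}{2(r^2+s^2)}. \tag{7}$$
This is a polynomial of degree six.

**Theorem 4.3** *(A thin obstacle near the target):* For $n\ge3$ and $0<r\le 1/20$, the function $h_r$ is a ball barrier and
$$\mathsf{amp}(h_r)\ge\frac1{64\pi r}.$$

*Proof:* The diffeomorphism $x\mapsto(x_1-\psi(s),y)$ takes $\mathcal C$ to the ball of radius $1/4$, and zero is a regular value of $h_r$. On $\mathcal C$ we have $\|x\|^2\le(3/4)^2+(7/20)^2<1$.

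On the hyperplane $x_1=0$, the bracket in (7) equals $-r^2$ at $s=r$. At $s=2r$, where the origin lies, it equals $\frac1{16}-4r^2-\frac1{100}>0$. Its derivative on $[r,2r]$ is
$$s\Big(\frac{r^4}{(r^2+s^2)^3}-2\Big)\ge s\Big(\frac1{125r^2}-2\Big)>0.$$
So $h_r$ is a ball barrier, the bracket has a zero $s_0\in(r,2r)$, and $h_r$ increases with $s$ on $[s_0,2r]$.

The sphere $S=\{x_1=0,\ s=s_0\}$ lies in $\partial\mathcal C$, and it is connected because $n\ge3$. Each of its points is reached from the origin by decreasing $s$ and then following a great circle of $S$. This path has length at most $2r-s_0+\pi s_0\le2\pi r$. For any successful tuning, Lemma 4.2 gives
$$c:=\max_SF_0\le2\pi r\max_{\mathcal C}\|u_\epsilon\|.$$

The set $\{x\in\mathcal C:F_0\le c\}$ is contractible and contains $S$. It must contain a point $z$ with $y=0$, since otherwise the homeomorphism $x\mapsto y/\|y\|$ from $S$ to the unit sphere would be null-homotopic. By (7), $z_1\ge1/4$. Since $F_1$ is unimodal, $F_1(z)\ge0$. Hence $c\ge F_0(z)\ge\frac12\|z\|^2\ge\frac1{32}$. ∎

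Taking $r=2^{-k}$ and clearing denominators gives, in each fixed dimension $n\ge3$, integer polynomials with $|h|=O(k)$ and $\mathsf{amp}(h)\ge2^k/(64\pi)$.

## V. Uncomputable Gains and Inputs

This section proves our main result.

**Theorem 5.1** *(No computable bound):* Let $n\ge6$ and let $\beta:\mathbb N\to\mathbb N$ be computable. There is a ball barrier $h$ on $\mathbb R^n$, given by a polynomial with integer coefficients, such that
$$\mathsf{gain}(\mathcal C)>\beta(|h|)\qquad\text{and}\qquad\mathsf{amp}(h)>\beta(|h|).$$

### A. Depth of Loops Bounds the Gain

Cover $\mathcal C$ by
$$\mathcal C^0=\{x\in\mathcal C:\|x\|\le\tfrac45\},\qquad\mathcal C^1=\{x\in\mathcal C:\|x\|\ge\tfrac15\}.$$
A *loop* is a continuous map from a circle into $\mathcal C^0\cap\mathcal C^1$. It is *inner* if $\|x\|\le2/5$ along it, and *outer* if $\|x\|\ge3/5$ along it.

**Definition 3** *(Depth):* Let $\mathcal L_0=\emptyset$. A loop belongs to $\mathcal L_{k+1}$ if it is the exterior boundary of a disc with finitely many holes, possibly none, that is mapped continuously into $\mathcal C^0$ or into $\mathcal C^1$ with the boundary of every hole in $\mathcal L_k$. Loops in $\mathcal L_k$ have **depth** at most $k$.

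Depth counts the nested crossings between the two parts of the safe set that are needed to contract a loop. Every round trip costs a fixed amount of gain.

**Proposition 5.2** *(Depth bounds gain):* If some outer loop is not in $\mathcal L_{2m}$, then $\mathsf{gain}(\mathcal C)\ge m/10$.

*Proof:* Fix a successful tuning, so that $F_0$ and $F_1$ are unimodal. Let $\gamma\notin\mathcal L_{k+2}$ be an outer loop. By Lemma 2.1, it extends to a map $D$ from the disc into $\{x\in\mathcal C:F_1\le\max_\gamma F_1\}$.

Approximate $\|D\|$ within $1/20$ by a smooth function $g$, and choose a regular value $c$ of $g$ within $1/20$ of $3/10$. The component of $\{g\ge c\}$ containing the boundary circle is a disc with finitely many holes. The map $D$ sends it into $\mathcal C^1$, and the boundaries of its holes are inner loops. Since $\gamma\notin\mathcal L_{k+2}$, one of them, $\gamma'$, is not in $\mathcal L_{k+1}$.

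Next, fill $\gamma'$ with a disc in $\{x\in\mathcal C:F_0\le\max_{\gamma'}F_0\}$. Repeat the argument with the set $\{g\le c\}$, where $c$ is within $1/20$ of $7/10$. This gives an outer loop $\gamma''\notin\mathcal L_k$. By (5),
$$\max_{\gamma''}F_0\le\max_{\gamma'}F_0\le\max_{\gamma'}F_1+\tfrac4{50}\le\max_\gamma F_1+\tfrac4{50}\le\max_\gamma F_0-\tfrac9{50}+\tfrac4{50}.$$
Each round thus lowers the maximum of $F_0$ by at least $1/10$. We can perform $m$ rounds, and $F_0\ge0$. ∎

### B. Groups That Collapse Slowly

A space or group is *acyclic* if it has the integral homology of a point. We use three known results.

- **(G1)** A group with generators $g_1,g_2,\dots$ and a recursively enumerable set of relations embeds in a finitely presented acyclic group, and words for the images of the $g_i$ can be computed from $i$. This combines the Higman–Neumann–Neumann and Higman embedding theorems [17, Ch. IV] with the existence of a finitely presented acyclic group containing every finitely presented group [18, Thm. A].

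- **(G2)** *(Rabin's construction, in Miller's form [19, Lem. 3.6].)* Given a finite presentation of a group $G$ and a word $w$, one can add finitely many generators and relations, depending only on $w$ and the list of generators, to obtain a group $R(G,w)$ that is the normal closure of $w$. If $w\ne1$ in $G$, the natural map $G\to R(G,w)$ is injective.

- **(G3)** A finitely presented perfect group $R$ has a finitely presented central extension $\tilde R\to R$ with $H_1(\tilde R)=H_2(\tilde R)=0$ [18, Prop. 2.3].

Let $Z=\langle a_k,\ k\in\mathbb Z/4\mid a_ka_{k+1}a_k^{-1}=a_{k+1}^2\rangle$ be Higman's group. Its generators have infinite order [20]. Its presentation complex is acyclic, since the matrix of exponent sums is unimodular. Put $t=a_1$.

Enumerate the Turing machines, and let $T_i$ be the running time of machine $i$ on the empty input, if it halts. Adjoin to $Z$ generators $v_1,v_2,\dots$ and impose $v_i=t^{T_i}$ for each machine that halts. The result is the free product of $Z$ and a free group. By (G1), there are a fixed finitely presented acyclic group $U\supset Z$ and computable words $v_i$ with
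$$v_i=t^{T_i}\ \text{ in }U\quad\text{whenever machine }i\text{ halts.} \tag{8}$$

Let $P$ and $Q$ be two more copies of $Z$, with fixed nontrivial elements $p\in P$ and $q\in Q$. Set
$$\Gamma=P*Q*Z\ \subset\ \Lambda=P*Q*U.$$
For $j\ge0$, let $L_j$ be the normal closure in $\Lambda$ of the commutator subgroups $[Q,t^kPt^{-k}]$ with $|k|\le j$. Let $\sigma$ be the automorphism of $\Lambda$ that fixes $Q*U$ and sends $a\in P$ to $tat^{-1}$. It preserves $\Gamma$ and satisfies
$$\sigma^{\pm1}(L_j)\subset L_{j+1}. \tag{9}$$

Fix an index $i$. With a new free generator $s$, define
$$w=[q,v_ipv_i^{-1}],\qquad G_j=(\Lambda/L_j)*\langle s\rangle,\qquad R_j=R(G_j,w).$$
We use the same generators for all $G_j$, so the quotient map $G_0\to G_j$ extends to $R_0\to R_j$.

Let $\Pi=\Gamma*\Gamma'$, where $\Gamma'=\{a':a\in\Gamma\}$ is a copy of $\Gamma$. For $e\in\{0,1\}$, define $\phi_e:\Pi\to G_0$ by
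$$\phi_e(a)=a,\qquad\phi_e(a')=s\,\sigma^e(a)\,s^{-1}\qquad(a\in\Gamma). \tag{10}$$
Finally, let $N_j$ be the normal closure in $\Pi$ of $L_j\cap\Gamma$ and its copy in $\Gamma'$.

The group $\Pi$ will describe the overlap of the two parts of the safe set. The relation $[q,p]=1$ holds in $G_0$. A round trip between the two parts applies $\sigma$ to it once, so it takes $T_i$ round trips to obtain $w=1$. The next result excludes shortcuts.

**Lemma 5.3** *(Slow growth of kernels):* Suppose machine $i$ halts. Then, for $j\ge0$ and $e\in\{0,1\}$:

1. $G_j\to R_j$ is injective if $j<T_i$;
2. the kernel of $\Pi\xrightarrow{\phi_e}G_0\to G_{j+1}$ contains $N_j$ and is contained in $N_{j+2}$;
3. $q\notin N_j$.

*Proof:* Write $T=T_i$. The kernel of the retraction $\Lambda\to U$ is the free product of the groups $bPb^{-1}$ and $bQb^{-1}$, $b\in U$. Within this kernel, $L_j$ is normally generated by
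$$[\,bQb^{-1},\ bt^kPt^{-k}b^{-1}\,],\qquad b\in U,\ |k|\le j.$$
Retract the kernel onto its two free factors $Q$ and $t^TPt^{-T}$. A displayed subgroup survives only if $b=1$ and $t^k=t^T$, which is impossible for $j<T$. By (8), $w$ survives. Hence $w\ne1$ in $G_j$, and the first claim follows from (G2).

The factor $\Lambda/L_{j+1}$ of $G_{j+1}$ and its conjugate by $s$ generate their free product. The kernel in the second claim is therefore normally generated by $L_{j+1}\cap\Gamma$ and the copy in $\Gamma'$ of $\sigma^{-e}(L_{j+1})\cap\Gamma$. Now apply (9).

The retraction $\Lambda\to Q$ kills $L_j$. Hence the retraction $\Pi\to Q$ kills $N_j$, which gives the third claim. ∎

### C. Realization by a Polynomial Barrier

Fix $n\ge6$. It is essential that the next two constructions terminate for every $i$, whether or not the machine halts.

**Lemma 5.4** *(Polyhedral model):* From $i$ one can compute a compact rational polyhedron $K\subset\mathbb R^n$, of dimension at most three, with the following properties.

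- **(K1)** $0\in K$, and on $K$ we have $0\le x_1\le\frac{15}{16}$ and $\|(x_2,\dots,x_n)\|\le\frac1{40}$.
- **(K2)** The sets $K^0=K\cap\{x_1\le\frac78\}$ and $K^1=K\cap\{x_1\ge\frac18\}$ are acyclic. Their intersection is $[\frac18,\frac78]\times\Sigma$, where $\Sigma$ is acyclic and $\pi_1(\Sigma)=\Pi$.
- **(K3)** For $e\in\{0,1\}$, the natural map $G_0\to R_0$ factors as $G_0\xrightarrow{\iota_e}\pi_1(K^e)\to R_0$. The inclusion of $K^0\cap K^1$ in $K^e$ induces $\iota_e\phi_e$, and $\pi_1(K^e)$ is the normal closure of $\iota_e(w)$.

*Proof:* **Step 1: an acyclic complex.** The group $R_0$ is the normal closure of a commutator, so it is perfect. Let $\tilde R\to R_0$ be given by (G3).

Since $G_0=(P\times Q)*U*\langle s\rangle$, we have $H_1(G_0)=\mathbb Z$ and $H_2(G_0)=0$. By the universal coefficient theorem, every central extension of $G_0$ splits. Hence $G_0\to R_0$ lifts to $\iota:G_0\to\tilde R$. The quotient of $\tilde R$ by the normal closure of $\iota(w)$ is generated by central elements. It is also perfect, so it is trivial.

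Take a finite presentation complex of $\tilde R$. Its second homology is free abelian. By Hopf's theorem and $H_2(\tilde R)=0$, this homology has a basis represented by spheres. Attaching 3-cells along these spheres gives an acyclic complex. Let $Y$ be a finite simplicial complex of dimension at most three that is homotopy equivalent to it, so $\pi_1(Y)=\tilde R$.

**Step 2: embedding.** Let $\Sigma$ be a triangulated wedge of six presentation complexes of $Z$. It is acyclic and two-dimensional, with fundamental group $\Pi$. Embed it in $\mathbb R^{n-1}$ by general position. After subdivision, $\iota\phi_e$ is induced by a simplicial map $\Sigma\to Y$. Let $M_e$ be its mapping cylinder.

Extend the embedding of $\Sigma$ in $\{x_1=0\}$ to a piecewise linear map of $M_0$ in general position, sending all other points into $\{x_1<0\}$. For $n>6$, this is an embedding. For $n=6$, it is an embedding except for finitely many double points interior to 3-simplices.

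We correct these by the standard device for embedding up to homotopy, due to Stallings. Join the two preimages of a double point by a polygonal arc that avoids the preimages of the others. Its image is a simple closed polygon. Add the cone over this polygon from a generic point of $\{x_1<0\}$. An edge and a simplex of dimension at most three span a proper affine subspace of $\mathbb R^6$. The cone is therefore a disc that meets the previous polyhedron only in its boundary. Up to homotopy, each double point adds a 1-cell and its disc cancels that cell.

We obtain a polyhedron $A_0\subset\{x_1\le0\}$ meeting $\{x_1=0\}$ in $\Sigma$, and a homotopy equivalence $M_0\to A_0$ fixing $\Sigma$. Construct $A_1\subset\{x_1\ge1\}$ in the same way, and form
$$A_0\cup([0,1]\times\Sigma)\cup A_1 .$$
Apply an increasing piecewise linear change of $x_1$, and translate and shrink the other coordinates, so that a point with least $x_1$ becomes the origin. This gives (K1)–(K3). All choices can be made rational.

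**Step 3: computability.** Enumerate rational polyhedra together with candidate homomorphisms, specified on generators, including the isomorphism in (K2) and its inverse. Properties (K1)–(K3) consist of decidable conditions and finitely many assertions that a word is trivial in a finitely presented group. A true assertion of this kind can be confirmed in finite time. Since a valid candidate exists, checking all candidates in parallel finds one. ∎

**Lemma 5.5** *(Algebraic thickening):* From $K$ one can compute an integer polynomial $h$, with zero as a regular value, such that $\mathcal C=\{h\ge0\}$ lies in the open unit ball, contains $K$ in its interior, and has the following properties.

- **(C1)** There is a retraction $\rho:\mathcal C\to K$ with $\rho(\mathcal C^e)\subset K^e$ for $e\in\{0,1\}$.
- **(C2)** $\mathcal C$ is acyclic, $\partial\mathcal C$ is connected, and the inclusions of $K$ and of $\partial\mathcal C$ in $\mathcal C$ induce isomorphisms of fundamental groups.
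- **(C3)** $h$ is nonincreasing along some straight segment from $0$ to $\partial\mathcal C$.

*Proof:* Compute a rational triangulation of a large cube, with mesh below $1/40$, in which $K$ is a full subcomplex. The open star $O$ of $K$ has a retraction $\rho$ onto $K$ that moves each point within a simplex. By (K1), the first coordinate of $\rho(x)$ differs from $\|x\|$ by at most $1/20$. Hence $O$ lies in the open unit ball, and (C1) holds whenever $K\subset\mathcal C\subset O$.

By [21], $O$ contains a smooth compact regular neighborhood $\mathcal N$ of $K$. It deformation retracts onto $K$, and $\mathcal N\setminus K$ deformation retracts onto $\partial\mathcal N$. Since $K$ has codimension at least three, removing it changes neither connectedness nor the fundamental group. Also, $K$ is acyclic by (K2) and the Mayer–Vietoris sequence. So $\mathcal N$ satisfies (C2).

Write $\mathcal N=\{h_0\ge0\}$, with $h_0$ smooth and zero a regular value. Let $z\in\partial\mathcal N$ be closest to the origin, so that $z^T\nabla h_0(z)<0$. After multiplying $h_0$ by $\exp(-kz^Tx)$ with $k$ large, its derivative along the segment $[0,z]$ is negative.

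Approximate this function in $C^1$ on $\{\|x\|\le2\}$ by a rational polynomial. Subtract a high even power of $\|x\|$, which makes the result negative away from $\mathcal N$ and changes it little near $\mathcal N$. The superlevel set is then a small isotopic deformation of $\mathcal N$. Clearing denominators gives a polynomial with all the required properties.

To compute one, enumerate the integer polynomials. Regularity, (C3) and the inclusions $K\subset\{h>0\}$ and $\mathcal C\subset O$ are decidable by quantifier elimination. A triangulation of $\mathcal C$ compatible with $K$ and $\partial\mathcal C$ is computable [22]. Thus (C2), when true, can be confirmed as in Lemma 5.4, and a parallel search terminates. ∎

### D. Proof of Theorem 5.1

Let $h_i$ be the polynomial computed from $i$, and let $\mathcal C$ be its safe set. Suppose that machine $i$ halts, and write $T=T_i$.

**Step 1: $h_i$ is a ball barrier.** Consider the images of elements of $\Pi$ in $\pi_1(K)$. By (10) and (K3), for every $a\in\Gamma$ the image of $a'$ is conjugate both to that of $a$ and to that of $\sigma(a)$. The element $[q,p]$ is trivial in $G_0$. Therefore
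$$\sigma^T([q,p])=[q,t^Tpt^{-T}]$$
has trivial image in $\pi_1(K)$. By (8), both maps $\phi_e$ send this element to $w$. So $\iota_0(w)$ and $\iota_1(w)$ die in $\pi_1(K)$. By (K3) and van Kampen's theorem, $\pi_1(K)=1$.

By (C2), $\mathcal C$ is a compact contractible smooth manifold with simply connected boundary. In dimension $n\ge6$, such a manifold is diffeomorphic to a ball [23, §9, Prop. A].

**Step 2: the depth is large.** Through $\rho$, each loop determines a conjugacy class in $\Pi$. We claim that, if $2k\le T$, the class of every loop in $\mathcal L_k$ lies in $N_{2k}$.

This is vacuous for $k=0$. Assume it holds for $k$, let $2k+2\le T$, and let $b\in\Pi$ represent a loop in $\mathcal L_{k+1}$. Apply $\rho$ to the disc with holes in Definition 3. For some $e$, we find that $\iota_e\phi_e(b)$ lies in the normal closure of $\iota_e\phi_e(N_{2k})$ in $\pi_1(K^e)$.

By (K3), the two compositions
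$$\Pi\to\pi_1(K^e)\to R_0\to R_{2k+1}\qquad\text{and}\qquad\Pi\xrightarrow{\phi_e}G_0\to G_{2k+1}\to R_{2k+1}$$
agree. The second kills $N_{2k}$ by Lemma 5.3, so the first kills $b$. By the same lemma, $G_{2k+1}\to R_{2k+1}$ is injective, and hence $b\in N_{2k+2}$. This proves the claim.

A loop in $\{7/10\}\times\Sigma$ representing $q$ is outer by (K1). Since $q$ lies in no $N_j$, this loop is not in $\mathcal L_{2m}$ for $m=\lfloor T/4\rfloor$. Proposition 5.2 yields
$$\mathsf{gain}(\mathcal C)\ge\tfrac1{10}\lfloor T_i/4\rfloor. \tag{11}$$

**Step 3: the input is large.** A compatible CLF has no interior critical point other than the origin, so it attains its maximum over $\mathcal C$ on $\partial\mathcal C$.

A connected component of the zero set of a polynomial of degree $d$, if contained in the unit ball, has intrinsic diameter at most $c_nd^{n-1}$ [24]. Here $c_n$ depends only on $n$, and we take it to be an integer. By (C2) and (C3), every boundary point is therefore reached from the origin by a path as in Lemma 4.2, of length at most $\ell_i=1+c_n(\deg h_i)^{n-1}$. Together with (11), this gives
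$$\min\{\mathsf{gain}(\mathcal C),\mathsf{amp}(h_i)\}\ge\frac{\lfloor T_i/4\rfloor}{10\,\ell_i}.$$

**Step 4: conclusion.** If the theorem failed for $\beta$, every halting machine would satisfy
$$T_i\le40\,\ell_i\,\beta(|h_i|)+3.$$
The right-hand side is computable from $i$ for all $i$. Running machine $i$ for that many steps would decide the halting problem, a contradiction. ∎

### E. Role of the Assumptions

Some restriction on the dimension is necessary in Theorem 5.1, even beyond the plane.

**Proposition 5.6** *(Computable bound in dimension three):* For $n=3$, there is a computable $\beta$ such that $\mathsf{gain}(\mathcal C)$ and $\mathsf{amp}(h)$ are at most $\beta(|h|)$ for every ball barrier that is an integer polynomial.

*Proof:* By Alexander's theorem, a compact smooth domain in $\mathbb R^3$ is a ball exactly when its boundary is a sphere. Quantifier elimination and triangulation thus decide whether $h$ is a ball barrier.

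If it is, fix $\alpha(s)=s$. Search over rational polynomials $V$, rational $\epsilon$ and integers $M$ for a successful tuning with $V/\epsilon\le M$ and $\|u_\epsilon\|\le M$ on $\mathcal C$. Each test is decidable by Lemma 2.2 and quantifier elimination. The search ends because (6) persists, with a smaller constant, under $C^2$-small perturbations that preserve $V(0)=0$ and $\nabla V(0)=0$. Take the largest $M$ over the finitely many ball barriers of a given size. ∎

The same argument works in any dimension where algebraic balls can be recognized by an algorithm. Extending Theorem 5.1 to $n=4$ or $n=5$ would thus prove that no such algorithm exists there. In those dimensions we have only Theorem 4.3.

**Remark 1** *(Gain margin in place of compatibility):* The lower bounds also apply to incompatible CLFs if the tuning has a gain margin. Let $V$ be as in the first sentence of Definition 2, and let $0<\theta<1$. Suppose the origin attracts $\mathcal C$ under both $u_\epsilon$ and $u_{\theta\epsilon}$. Then $F_1$ and $F_\theta=V/\epsilon-\frac\theta2\|x\|^2$ are unimodal. Replace $F_0$ by $F_\theta\le V/\epsilon$ in Theorem 4.3, in Proposition 5.2 and in Step 3 above. The same lower bounds follow, multiplied by $1-\theta$. •

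## VI. Conclusions

We have bounded the cost of attracting a whole ball-shaped safe set with penalty-based feedback and a compatible CLF, for the plant $\dot x=x+u$. The best input amplitude is at most $\sqrt2$ in the plane, is unbounded from dimension three on, and admits no computable bound from dimension six on. In the last case no sharper analysis, and no other choice of compatible certificates, gives a threshold for the normalized penalty parameter that is bounded below by a positive computable function of the problem size.

The comparison feedback of Proposition 3.1 has amplitude at most one, but it may converge slowly, and we make no comparison at equal convergence times. The input bounds refer to the given barrier function, whereas the gain bound holds for every ball barrier of the same set. It remains to determine the true growth in dimensions three to five, and the cost of attracting only almost every safe state.

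## References

[1] P. Mestres and J. Cortés, "Optimization-based safe stabilizing feedback with guaranteed region of attraction," arXiv:2203.12550.

[2] M. F. Reis, A. P. Aguiar, and P. Tabuada, "Control barrier function based quadratic programs introduce undesirable asymptotically stable equilibria," arXiv:2003.07819.

[3] X. Tan and D. V. Dimarogonas, "On the undesired equilibria induced by control barrier function based quadratic programs," arXiv:2104.14895.

[4] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," arXiv:2501.09289.

[5] A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi, and A. D. Ames, "Regions of attraction of CBF-based safety filters for stable planar linear systems," arXiv:2610.21221.

[6] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823.

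[7] T. Quartz, M. Fitzsimmons, and J. Liu, "A converse control Lyapunov theorem for joint safety and stability," arXiv:2509.12182.

[8] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422.

[9] M. Alyaseen, N. Atanasov, and J. Cortés, "Continuity and boundedness of minimum-norm CBF-safe controllers," arXiv:2306.07398.

[10] S. S. Mousavi, P. Mestres, and A. D. Ames, "Stability margins of CBF-QP safety filters: Analysis and synthesis," arXiv:2604.04234.

[11] B. Christopherson and F. Jafari, "Brockett openness profiles and gain-limited feedback stabilization," arXiv:2602.17847.

[12] A. Allibhoy and J. Cortés, "Control-barrier-function-based design of gradient flows for constrained nonlinear programming," arXiv:2204.01930.

[13] A. Nabutovsky, "Non-recursive functions, knots 'with thick ropes', and self-clenching 'thick' hyperspheres," *Comm. Pure Appl. Math.*, vol. 48, 1995.

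[14] I. A. Volodin, V. E. Kuznetsov, and A. T. Fomenko, "The problem of discriminating algorithmically the standard three-dimensional sphere," *Russian Math. Surveys*, vol. 29, 1974, §10 (by S. P. Novikov).

[15] R. D. Bourgin and P. L. Renz, "Shortest paths in simply connected regions in $\mathbb R^2$," *Adv. Math.*, vol. 76, 1989.

[16] S. B. Alexander, I. D. Berg, and R. L. Bishop, "The Riemannian obstacle problem," *Illinois J. Math.*, vol. 31, 1987.

[17] R. C. Lyndon and P. E. Schupp, *Combinatorial Group Theory*. Springer, 1977.

[18] M. R. Bridson, "The homology of groups, profinite completions, and echoes of Gilbert Baumslag," arXiv:1907.08072.

[19] C. F. Miller III, "Decision problems for groups: Survey and reflections," in *Algorithms and Classification in Combinatorial Group Theory*. Springer, 1992.

[20] G. Higman, "A finitely generated infinite simple group," *J. London Math. Soc.*, vol. 26, 1951.

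[21] M. W. Hirsch, "Smooth regular neighborhoods," *Ann. of Math.*, vol. 76, 1962.

[22] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[23] J. Milnor, *Lectures on the h-Cobordism Theorem*. Princeton University Press, 1965.

[24] D. D'Acunto and K. Kurdyka, "Bounds for gradient trajectories and geodesic diameter of real algebraic sets," *Bull. London Math. Soc.*, vol. 38, 2006.
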